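\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\Be}{\mathrm{Be}(\tfrac12)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Parallel Pancakes Are Nearly the Hardest Gaussian-Looking\\
Instances for Intersections of Halfspaces}
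\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tiegel (COLT 2024) proved lower bounds of roughly $N^{\Omega(k)}$ for weakly
learning intersections of $k$ halfspaces in dimension $N$. His instances are
parallel pancakes: labelled distributions that look like a Gaussian with random
labels, presented to the learner through the $N$ monomials of degree at most
$d$. An intersection of just two halfspaces can have threshold degree
$\Omega(N)$, so one could hope for Gaussian-looking instances that are far
harder. We show that there are none. For $k\ge2$, and $d$ at most linear in the
number of Gaussian variables, we distinguish a randomly labelled Gaussian from
\emph{every} distribution labelled by a function of $k$ halfspaces over these
monomials, in time $N^{O(k(\log k+\log\log N)^3)}$. We assume no margin, no
bound on the weights and no low-dimensional structure. If the marginal passes a
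Gaussian moment test, we also learn in this time, with advantage inverse
polynomial in the running time. Hence Tiegel's exponents are optimal, up to
$\mathrm{poly}(\log k,\log\log N)$ factors, among arguments with a Gaussian
null distribution. For two halfspaces such arguments cannot give more than
$N^{O((\log\log N)^3)}$. We do not obtain a distribution-free learner.

These results come from a dimension-free statement about moments. If a function
of $k$ degree-$d$ polynomial threshold functions perfectly separates two
distributions, then one of them differs from the Gaussian in a moment of order
$O(kd\log^3(2kd))$. This is tight up to the logarithmic factor. In contrast,
fooling even one such threshold function takes $\Omega(d^2)$ moments.
\end{abstract}

\section{Introduction}

We study how hard an instance of learning intersections of halfspaces can be if
it is to pass for Gaussian noise. A single halfspace in $\R^N$ is learnable in
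polynomial time under any distribution. For the intersection of two, a
subexponential algorithm, running in time $2^{\tilde O(\sqrt N)}$, was found
only recently~\cite{APS26}, and we know of no super-polynomial lower bound for
improper learning. For $k$ halfspaces there are lower bounds whose exponent
grows about linearly in $k$~\cite{KS07,DV21,Tie24}. An exponent that is
unbounded for a fixed $k$ would settle a long-standing problem.

Lower bounds for this class are usually proved in a smaller dimension $n$ and
then lifted. The degree-$d$ \emph{Veronese map} sends $x\in\R^n$ to the vector
of its
\[
   N=\binom{n+d}{d}
\]
monomials of degree at most $d$. A halfspace over these features is a degree-$d$
polynomial threshold function (PTF) of $x$. We work with the following class,
where $\sgn$ takes values in $\{-1,0,1\}$.

\begin{definition}
For an integer $T\ge1$, let $\cF_T$ consist of all functions
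$f\colon\R^n\to\{\pm1\}$ of the form
\[
   f(x)=g(\sgn p_1(x),\dots,\sgn p_k(x)),
\]
where $g$ is arbitrary and $p_1,\dots,p_k$ are real polynomials whose degrees
sum to at most $T$.
\end{definition}

Every intersection of $k$ halfspaces over the degree-$d$ features lies in
$\cF_{kd}$, however ties are broken. We write $\gamma$ for the standard Gaussian
distribution on $\R^n$ and $\Be$ for a uniformly random sign. A distribution
\emph{matches $D$ moments} if every polynomial of degree at most $D$ has the
same expectation under it as under $\gamma$.

\paragraph{Previous hardness results}
Tiegel~\cite{Tie24} connected intersections of halfspaces to the parallel
pancakes distributions of~\cite{DKS17,BLPR19,BRST21}. In these, the positive
and the negative examples lie on alternating thin slabs, and the labelled
distribution is hard to tell from the \emph{null distribution}
$\gamma\times\Be$. An intersection of $k$ PTFs of degree $d$ can cut out about
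$kd/2$ slabs, so a learner would tell the two distributions apart. With $d=2$
this gives a statistical query (SQ) lower bound of $N^{\Omega(k)}$. With a large
$d=O(n)$ it gives a time lower bound of $N^{\Omega(k/(\log k+\log\log N))}$,
assuming that worst-case lattice problems are exponentially hard.

Pancakes vary along a single direction, and they have low threshold degree over
the lifted features. Tiegel proposed looking for instances without the second
property, since on the hypercube two halfspaces already reach threshold degree
$\Omega(N)$~\cite{She10}. His framework leaves a lot of room to try. The
polynomials may depend on any number of directions and have arbitrary
coefficients, and the two classes may lie on arbitrary thin sets.

\paragraph{Main results}
We show that this freedom gains at most logarithmic factors in the exponent.
SQ lower bounds of the above kind start from two moment-matching distributions
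that are separated by the target function. Our first result limits all such
pairs.

\begin{theorem}[See Theorem~\ref{thm:certificate} for the full version]
\label{thm:moments}
There is an absolute constant $C$ such that the following holds in every
dimension $n$. Let $f\in\cF_T$, and let $A$ and $B$ be distributions that match
$CT\log^3(2T)$ moments. Then it is impossible that $f=1$ almost surely under
$A$ and $f=-1$ almost surely under $B$.
\end{theorem}

For even $d$, pancakes give an intersection of $k$ degree-$d$ PTFs that
separates two distributions matching $kd-1$ moments
(Fact~\ref{fact:pancakes}). So the theorem is tight up to the logarithmic
factor, in $k$ and $d$ simultaneously.

The proof is quantitative and leads to algorithms. It therefore also limits
cryptographic reductions, which need not match moments exactly.

\begin{theorem}[See Theorem~\ref{thm:algorithms} for the full version]
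\label{thm:alg-intro}
Let $d=O(n)$, $N=\binom{n+d}{d}$ and $\Gamma=N^{k\log^3(2kd)}$. Each of the
following can be done in time $\Gamma^{O(1)}$ with success probability $0.99$,
and also with $\Gamma^{O(1)}$ statistical queries of accuracy $\Gamma^{-O(1)}$.
\begin{enumerate}
\item Distinguish $\gamma\times\Be$ from every distribution, with any marginal,
that is labelled by a function of $k$ halfspaces over the degree-$d$ features.
\item Given such a labelled distribution, either correctly report that its
marginal fails to match $O(kd\log^3(2kd))$ moments, or output a hypothesis with
error at most $\frac12-\Gamma^{-O(1)}$.
\end{enumerate}
\end{theorem}

When $d=O(n)$ we have $d=O(\log N)$, so for $k\ge2$ the exponent is
$O(k(\log k+\log\log N)^3)$. Consider any hardness proof that runs the learner
on Veronese features in order to distinguish a realizable distribution from
$\gamma\times\Be$. By part~1, the problem it starts from can be solved in time
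$\Gamma^{O(1)}$ without the learner. Among such proofs, Tiegel's SQ exponent is
thus optimal up to a factor $\log^3k$ when $d$ is bounded, and both of his
exponents are optimal up to $\mathrm{poly}(\log k,\log\log N)$ in general. For
two halfspaces, no such proof gives more than $N^{O((\log\log N)^3)}$, whatever
the threshold degree of its instances.

The logarithms are needed in our proof only because the marginal may be very
different from $\gamma$ while having the same moments. If the marginal is
exactly $\gamma$, a short argument gives part~2 with $\Gamma=N^k$
(Proposition~\ref{prop:gaussian}).

\paragraph{Future work}
Our results do not decide whether two halfspaces can be learned in polynomial
time, and two gaps remain even as a barrier. First, we do not know whether
Theorem~\ref{thm:moments} holds with $O(T)$ moments. The logarithms leave room
for a barely super-polynomial Gaussian-based lower bound. Second, the proof uses
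the geometry of Gaussian space, and says nothing about the discrete
distributions in~\cite{KS07,KS09,DS16,DV21}. A version for the hypercube would
imply that parity on $n$ bits is not a function of PTFs of total degree
$n/\mathrm{polylog}(n)$. For degree one this is closely tied to slicing the
edges of the cube by hyperplanes, where nearly linear bounds are
recent~\cite{Xie26}.

\subsection{More on Previous Results}

The usual way to show that moment-matching distributions cannot be separated by
$f$ is to show that they \emph{fool} $f$, that is, that they all give $f$ about
the same mean. For PTFs this was proved in~\cite{Kan11a,STW24} with a very large
dependence on $d$, and in~\cite{KSV26} with a dependence on the number of
relevant directions. It is now known that $\tilde O(d^2/\varepsilon^2)$ moments
suffice for error $\varepsilon$~\cite{NOI27}. Such results give testable
agnostic learners~\cite{RV23,GKK23}, a much stronger guarantee than our weak
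learner. However, fooling requires $\Omega(d^2)$ moments already for a single
PTF~\cite{DKPZ21}. For $n=d^3$ there are $N^{\Omega(d)}$ monomials of that
degree, and $d$ is of order $\log N/\log\log N$. So fooling leaves open
quasi-polynomial Gaussian-based lower bounds for two halfspaces.
Theorem~\ref{thm:moments} works at a number of moments where fooling is false.

Two papers prove moment statements closer to ours, for small degree.
Diakonikolas, Ma, Ren and Tzamos~\cite{DMRT25} learn two halfspaces with a
margin under factorizable distributions. They use a dichotomy like that of
Theorem~\ref{thm:alg-intro}, between low-order moments of the labels and of the
marginal, in the case $k=2$, $d=1$. Diakonikolas, Kane, Ma, Ren and
Tran~\cite{DKMRT26} learn intersections of $k$ quadratic PTFs under the exact
Gaussian marginal to any constant error, with dimension dependence $n^{O(k)}$.
They find correlating polynomials from derivatives of the product of the $p_i$.
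That product is central here too.

\section{Technical Overview}

Let $f\in\cF_T$ be defined by $p_1,\dots,p_k$, and put $P=p_1\cdots p_k$. We aim
for polynomials $W$ and $U$ of degree $\tilde O(T)$ such that
\begin{equation}\label{eq:goal}
   f(x)W(x)\ge U(x)\quad\text{for all }x\in\R^n,
   \qquad\text{and}\qquad \E_\gamma U\ge1 .
\end{equation}
Then $W$ correlates with $f$ under every moment-matching marginal. A sign
representation of $f$ would require $fW>0$ everywhere. In~\eqref{eq:goal} we
let $U$ be negative in places, which is why threshold degree is no obstacle.

\paragraph{The exact Gaussian marginal}
The function $f$ jumps only where $P$ vanishes. So $fP$ is continuous, and its
gradient has the same length as that of $P$. Hence $fP$ is close in
$L^2(\gamma)$ to a polynomial $h$ of degree $O(T)$, and $f$ correlates with
$Ph$. This does not yet help with other marginals. The error $(fP-h)^2$ is not
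a polynomial, and a moment-matching distribution could sit on a tiny set where
it is large. We need polynomials $s$ and $h$ such that $(fs-h)^2$ is bounded
\emph{everywhere} by a polynomial $Q$ whose mean is small compared with that of
$s^2$.

\paragraph{Polynomials that stay near a set}
We use a linear operator $J$ that turns any function into a polynomial of degree
about $\mu^2$, where $\mu$ is a parameter. If $F$ is supported on a set $E$,
then $JF$ decays in $L^2(\gamma)$ like $e^{-2\mu t}$ at distance $t$ from $E$,
over the whole range of $t$ that we need. We obtain $J$ by averaging solutions
of a wave equation, which travel at unit speed in every dimension. This way of
localizing a spectral cutoff is due to Cheeger, Gromov and
Taylor~\cite{CGT82}, and our averaging kernel follows Ingham~\cite{Ing34}.

\paragraph{Certifying a sign}
Suppose that $p/\theta\in[\frac12,1)$ on $E$, for some $\theta>0$. The
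polynomial $q=(2-2p/\theta)^m$ is at most $1$ on $E$, and at least $2^m$
wherever $p\le0$. Hence
\[
   \Ind_{\{p\le0\}}\,(JF)^2\le4^{-m}(q\,JF)^2\qquad\text{everywhere.}
\]
The right side is a polynomial. Its mean is $O(4^{-m})\norm F^2$ provided that
$q$ grows away from $E$ more slowly than $JF$ decays. The values of $p$ are
spread over many scales, so no single $\theta$ will do. We split $F$ by scale
and use the linearity of $J$. There are $\mathrm{poly}(T)$ scales, so
$m=O(\log T)$ suffices.

\paragraph{Where all the polynomials grow slowly}
The degree is now governed by the square of the rate at which the $p_i$ change
near $E$. At a typical Gaussian point this rate can be of order $T$, which is
the source of the quadratic bound for fooling. We instead weight points by a
power of $P$. At a typical point under that weight, $P$ grows at rate
$O(\sqrt T)$ along every line, including for complex values of the line
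parameter. Looking for points far from the zeros of $P$ where $\abs P$ is large
is the idea behind the polynomial plank theorems of~\cite{Ort21,GKP23}.
Conditions that compare a polynomial with all its derivatives appear
in~\cite{Kan11b,KM22}.

This controls the product, but we need to control each factor. One factor might
grow quickly while another decays. Jensen's formula excludes this. Along each
line, the $j$-th nearest root of $P$ is at distance $\Omega(j/\sqrt T)$. The
factors share these roots, so their growth rates add up to only
$O(\sqrt T\log T)$. Because the rates add up, we can certify any set of signs at
once, at no extra cost in $k$.

\section{Preliminaries}

\paragraph{Notation}
We write $\norm\cdot_a$ for the norm of $L^a(\gamma)$ and
$\norm\cdot=\norm\cdot_2$. The Euclidean norm of a vector or tensor is
$\abs\cdot$, and $\nabla^jq$ is the tensor of $j$-th partial derivatives of $q$.
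For a distribution $\cD$ on $\R^n\times\{\pm1\}$, let
$\err_\cD(f)=\Pr_{(x,y)\sim\cD}[f(x)\ne y]$. A statistical query of accuracy
$\tau$ returns the mean under $\cD$ of a $[-1,1]$-valued function, up to
additive error $\tau$. Running time counts arithmetic operations and
comparisons on real numbers.

\paragraph{Gaussian polynomials}
Every $F\in L^2(\gamma)$ is an orthogonal sum $\sum_{j\ge0}F_j$, where $F_j$ is
a combination of Hermite polynomials of degree exactly $j$. The adjoint of
$\nabla$ is $\nabla^*V=\iprod{x,V}-\operatorname{div}V$, and
$\nabla^*\nabla F_j=jF_j$. Thus $\E_\gamma\abs{\nabla F}^2=\sum_jj\norm{F_j}^2$
for locally Lipschitz $F$ such that $F$ and $\abs{\nabla F}$ lie in
$L^2(\gamma)$. Iterating this identity gives the first item below.

\begin{fact}\label{fact:poly}
Let $q\ne0$ be a polynomial of degree at most $t$, where $t\ge1$.
\begin{enumerate}
\item $\E_\gamma\abs{\nabla^jq}^2\le t^j\norm q^2$ for all $j\ge1$.
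\item (Hypercontractivity, see~\cite{OD14}.)
$\norm q_a\le(a-1)^{t/2}\norm q$ for all $a\ge2$.
\item (Carbery--Wright~\cite{CW01}.)
$\gamma(\abs q\le\alpha\norm q)\le O(t\alpha^{1/t})$ for all $\alpha>0$.
\end{enumerate}
\end{fact}

\paragraph{Parallel pancakes}
The next fact is the discrete form of the construction in~\cite{BLPR19,Tie24}.
We use it only to show tightness.

\begin{fact}\label{fact:pancakes}
For even $d$ and every $k\ge1$, there are distributions $A$ and $B$ on $\R$ that
match $kd-1$ moments, and an intersection of $k$ degree-$d$ PTFs that equals $1$
on the support of $A$ and $-1$ on the support of $B$.
\end{fact}

\begin{proof}
The Gauss--Hermite quadrature rule with $t$ nodes matches $2t-1$ moments, and
consecutive rules share no node. Let $B$ and $A$ be the rules with $kd/2$ and
$kd/2+1$ nodes. For each node $z$ of $B$, take the quadratic
$(x-z)^2-\varepsilon$. For small $\varepsilon>0$ it is negative at $z$ and
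positive at all other nodes of both rules. Multiplying these quadratics in $k$
groups of $d/2$ gives the $k$ polynomials.
\end{proof}

\section{Limits of Moment Matching}\label{sec:moments}

We now prove the quantitative form of Theorem~\ref{thm:moments}.

\begin{theorem}\label{thm:certificate}
For every $T\ge1$ there is an integer $D=O(T\log^3(2T))$, with $D\ge10$, such
that the following holds. For every $n$ and every $f\in\cF_T$ there are
polynomials $W,U$ of degree at most $D$ with
\[
   fW\ge U\ \text{ on }\R^n,\qquad \E_\gamma U\ge1,\qquad
   \norm W,\norm U\le2^D .
\]
\end{theorem}

Theorem~\ref{thm:moments} follows at once. If $A$ and $B$ match $D$ moments and
are separated by $f$, then $\E_AW\ge\E_AU\ge1$ and $-\E_BW\ge\E_BU\ge1$. This
contradicts $\E_AW=\E_BW$.

We need three lemmas. The first provides the operator $J$ and is proved in
Appendix~\ref{app:locality}.

\begin{lemma}\label{lem:locality}
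Let $\mu>0$, let $K\ge1$ be an integer, and let $\Lambda\ge e\mu(1+\ln K)$.
There is a linear operator $J$ on $L^2(\gamma)$ with these properties.
\begin{enumerate}
\item $JF$ is a polynomial of degree at most $36\Lambda^2$, and
$\norm{JF}\le\norm F$.
\item If $F$ is a polynomial of degree at most $t$, then
$\norm{JF-F}\le(2t/\Lambda^2)\norm F$.
\item If $F$ vanishes outside a measurable set $E$, then for $j=0,1,\dots,K$,
\[
   \norm{\Ind_{\{\dist(\cdot,E)>j/\mu\}}\,JF}\le4e^{-2j}\norm F .
\]
\end{enumerate}
\end{lemma}

The second lemma says that $JF$ can absorb a polynomial that grows slowly away
from $E$.

\begin{lemma}\label{lem:weighted}
In the setting of Lemma~\ref{lem:locality}, let $F$ vanish outside $E$. Let $q$
be a polynomial such that $\abs{q(y)}\le e^{\mu\dist(y,E)}$ for all $y$, and
$3^{9\Lambda^2}\norm q_8\le e^K$. Then $\norm{q\,JF}\le21\norm F$.
\end{lemma}

\begin{proof}
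Split $\R^n$ according to the distance from $E$. The points at distance $0$
contribute at most $\norm F$ to the norm. For $1\le j\le K$, the points at
distance in $((j-1)/\mu,\,j/\mu]$ contribute at most
$e^j\cdot4e^{-2(j-1)}\norm F$. These terms sum to at most
$\frac{4e^2}{e-1}\norm F\le18\norm F$. Let $Y$ be the set of remaining points.
By Cauchy--Schwarz and hypercontractivity,
\[
  \norm{\Ind_Y\,q\,JF}^2\le\norm{q^2JF}\,\norm{\Ind_YJF}
  \le\norm q_8^2\,\norm{JF}_4\cdot4e^{-2K}\norm F
  \le4\cdot3^{18\Lambda^2}\norm q_8^2\,e^{-2K}\norm F^2\le4\norm F^2 .
\]
Adding the three contributions proves the lemma.
\end{proof}

The third lemma passes from a product to its factors. Call a point $x$
\emph{$\lambda$-stable} for $p_1,\dots,p_k$ if no $p_i$ vanishes at $x$ and
\begin{equation}\label{eq:stable}
   \prod_{i=1}^k\left(1+\left|\frac{p_i(y)}{p_i(x)}-1\right|\right)
   \le e^{\lambda\abs{y-x}}\qquad\text{for all }y\in\R^n .
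\end{equation}

\begin{lemma}\label{lem:stable}
Let $P=p_1\cdots p_k$ have degree at most $T$, let $r\ge1$ be an integer, and
let $\nu>0$. Suppose that $P(x)\ne0$ and
$\abs{\nabla^j(P^r)(x)}\le\nu^j\abs{P(x)}^r$ for all $j\ge1$. Then $x$ is
$\lambda$-stable with $\lambda=e\nu(1+\ln T)/r$.
\end{lemma}

\begin{proof}
Write $y=x+tv$ with $t\ge0$ and $\abs v=1$. For complex $z$ put
$\varphi(z)=P(x+zv)/P(x)$. The $j$-th derivative of $\varphi^r$ at $0$ has
absolute value at most $\nu^j$. By Taylor's formula,
$\abs{\varphi(z)}\le e^{\nu\abs z/r}$.

Let $z_1,z_2,\dots$ be the complex roots of $\varphi$, listed with multiplicity
and by increasing modulus. There are at most $T$ of them, and none is $0$. Since
$\varphi(0)=1$, Jensen's formula gives, for every $j$ and every $\rho>0$,
\[
   j\ln\frac{\rho}{\abs{z_j}}
   \le\sum_i\max\Big\{0,\ln\frac{\rho}{\abs{z_i}}\Big\}\le\frac{\nu\rho}{r}.
\]
The choice $\rho=jr/\nu$ shows that $\abs{z_j}\ge jr/(e\nu)$. Hence
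$\sum_j1/\abs{z_j}\le\lambda$.

The indices of the roots split into sets $Z_1,\dots,Z_k$ with
$p_i(y)/p_i(x)=\prod_{j\in Z_i}(1-t/z_j)$. Expanding this product shows that
\[
   1+\left|\frac{p_i(y)}{p_i(x)}-1\right|
   \le\prod_{j\in Z_i}\Big(1+\frac t{\abs{z_j}}\Big).
\]
Multiplying over $i$ and using $1+u\le e^u$ gives~\eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
The classes $\cF_T$ grow with $T$, so we may assume that $T$ exceeds a large
absolute constant. If $f$ is constant, take $W=f$ and $U=1$. Otherwise write
$f=g(\sgn p_1,\dots,\sgn p_k)$ with every $p_i$ non-constant, so that
$1\le k\le T$. Scale the polynomials so that $\norm{p_i}=1$, and put
$P=p_1\cdots p_k$.

\paragraph{Parameters}
Set
\begin{gather*}
   r=\lceil\ln^3T\rceil,\qquad m=\lceil6\log_2T\rceil,\qquad R=T^4,\qquad
   K=T^7,\qquad \nu=10\sqrt{rT},\\
   \lambda=\frac{e\nu(1+\ln T)}r,\qquad \mu=2m\lambda,\qquad
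   \Lambda=\max\big\{e\mu(1+\ln K),\ 4\sqrt{rT}\big\}.
\end{gather*}
Then $\lambda=O(\sqrt{T/\log T})$, $\mu=O(\sqrt{T\log T})$ and
$\Lambda^2=O(T\log^3T)$. In particular $r,m,\Lambda\le T$. Let $J$ be the
operator of Lemma~\ref{lem:locality} for these values, and let
\[
   D=2\lceil36\Lambda^2+mT\rceil=O(T\log^3T).
\]

\paragraph{The good set}
Let $\Phi=P^r/\norm{P^r}$, a polynomial of degree at most $rT$. Let $G$ be the
set of points $x$ such that
\begin{enumerate}
\item[(i)] $\abs{\nabla^j\Phi(x)}\le\nu^j\abs{\Phi(x)}$ for all $j\ge1$, and
\item[(ii)] $2^{-R}\le\abs{p_i(x)}<2^R$ for all $i$.
\end{enumerate}
By Lemma~\ref{lem:stable}, every point of $G$ is $\lambda$-stable. We claim that
$G$ carries almost all of the norm of $\Phi$. By Fact~\ref{fact:poly}(1), the
integral of $\Phi^2$ over the points that violate (i) is at most
\[
   \sum_{j\ge1}\nu^{-2j}\E_\gamma\abs{\nabla^j\Phi}^2
   \le\sum_{j\ge1}100^{-j}=\frac1{99}.
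\]
By Fact~\ref{fact:poly}(3) and Markov's inequality, the points that violate (ii)
have measure $O(T^22^{-R/T})\le2^{-T^3/2}$. The integral of $\Phi^2$ over them
is therefore at most $\norm\Phi_4^2\,2^{-T^3/4}\le3^{rT}2^{-T^3/4}$, which tends
to $0$ as $T$ grows. So the function $F=\Phi\Ind_G$ satisfies $\norm F\le1$ and
$\norm{\Phi-F}\le\frac18$.

Define the polynomials
\[
   s=JF\qquad\text{and}\qquad h=J(fF).
\]
Both have norm at most $1$. Since $2rT/\Lambda^2\le\frac18$, we also have
\begin{equation}\label{eq:s-large}
   \norm s\ge\norm\Phi-\norm{J\Phi-\Phi}-\norm{J(\Phi-F)}\ge\tfrac34 .
\end{equation}

\paragraph{Splitting by signs and scales}
Let $\Theta=\{\pm2^j:j\in\mathbb Z,\ -R<j\le R\}$, a set of size $4T^4$. By
(ii), for each $x\in G$ and each $i$ there is exactly one $\theta_i\in\Theta$
with $p_i(x)/\theta_i\in[\frac12,1)$. For $\sigma\in\{\pm1\}^k$, let $G_\sigma$
be the set of points of $G$ at which $\sgn p_i=\sigma_i$ for all $i$.

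Call $\omega=(\sigma,I,\theta)$ a \emph{type} if $\sigma\in\{\pm1\}^k$, the set
$I\subseteq[k]$ is non-empty, and $\theta\in\Theta^I$ has
$\sgn\theta_i=\sigma_i$ for all $i\in I$. For each type define
\begin{gather*}
   E_\omega=\{x\in G_\sigma:\ p_i(x)/\theta_i\in[\tfrac12,1)
              \text{ for all }i\in I\},\\
   h_\omega=J(F\Ind_{E_\omega}),\qquad
   q_\omega=\prod_{i\in I}\Big(2-\frac{2p_i}{\theta_i}\Big)^m .
\end{gather*}
For fixed $\sigma$ and $I$, the sets $E_\omega$ partition $G_\sigma$. Our error
polynomial is
\[
   Q=4\sum_{\omega=(\sigma,I,\theta)}2^{-m\abs I}\,(q_\omega h_\omega)^2 .
\]

\paragraph{$Q$ bounds the error everywhere}
We show that
\begin{equation}\label{eq:pointwise}
   \big(f(y)s(y)-h(y)\big)^2\le Q(y)\qquad\text{for all }y\in\R^n .
\end{equation}
Fix $y$, and let $\tau\in\{-1,0,1\}^k$ be the vector of signs of the $p_i(y)$.
The identities that follow from the linearity of $J$ are identities between
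polynomials, so they hold at every point. In particular,
\[
   f(y)s(y)-h(y)
   =\sum_{\sigma\ne\tau}\big(g(\tau)-g(\sigma)\big)\,J(F\Ind_{G_\sigma})(y).
\]
Let $\Omega_y$ be the set of types $(\sigma,I,\theta)$ with
$I=\{i:\sigma_i\ne\tau_i\}$. Splitting each $G_\sigma$ according to this set
$I$, we obtain
\[
   \abs{f(y)s(y)-h(y)}\le2\sum_{\omega\in\Omega_y}\abs{h_\omega(y)} .
\]
A type in $\Omega_y$ is determined by $I$ and $\theta$, since $\sigma$ equals
$\sgn\theta$ on $I$ and $\tau$ elsewhere. As $2^m\ge T^6$,
\[
   \sum_{\omega\in\Omega_y}2^{-m\abs I}
   \le\big(1+\abs\Theta2^{-m}\big)^k-1\le e^{4/T}-1\le1 .
\]
By Cauchy--Schwarz, the left side of~\eqref{eq:pointwise} is therefore at most
$4\sum_{\omega\in\Omega_y}2^{m\abs I}h_\omega(y)^2$. For $\omega\in\Omega_y$ and
$i\in I$ we have $p_i(y)/\theta_i\le0$, so $q_\omega(y)\ge2^{m\abs I}$. Thus
$2^{m\abs I}\le2^{-m\abs I}q_\omega(y)^2$, and~\eqref{eq:pointwise} follows.

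\paragraph{$Q$ has small mean}
We check the two hypotheses of Lemma~\ref{lem:weighted} for $q_\omega$ and
$E_\omega$. (If $E_\omega$ is empty, then $h_\omega=0$.) Let $x\in E_\omega$ and
$y\in\R^n$, and put $u_i=\abs{p_i(y)/p_i(x)-1}$. For $i\in I$,
\[
   \Big|2-\frac{2p_i(y)}{\theta_i}\Big|
   \le\Big|2-\frac{2p_i(x)}{\theta_i}\Big|+\frac{2p_i(x)}{\theta_i}\,u_i
   \le1+2u_i\le(1+u_i)^2 .
\]
Since $x$ is $\lambda$-stable, $\abs{q_\omega(y)}\le e^{2m\lambda\abs{y-x}}$.
Taking the infimum over $x$ gives
$\abs{q_\omega(y)}\le e^{\mu\dist(y,E_\omega)}$.

Next, $q_\omega$ is a product of at most $T^2$ factors $2-2p_i/\theta_i$. By
hypercontractivity, each factor has $L^{8T^2}$ norm at most
$2+2^{R+1}(8T^2)^{T/2}\le e^{T^4}$. H\"older's inequality gives
$\norm{q_\omega}_8\le e^{T^6}$, and so
$3^{9\Lambda^2}\norm{q_\omega}_8\le e^K$.

Lemma~\ref{lem:weighted} now yields
$\norm{q_\omega h_\omega}\le21\norm{F\Ind_{E_\omega}}$. For each fixed $I$ the
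sets $E_\omega$ partition $G$. Therefore
\begin{equation}\label{eq:Q-small}
   \E_\gamma Q\le4\cdot21^2\sum_{I\ne\emptyset}2^{-m\abs I}\norm F^2
   \le4\cdot21^2\big((1+T^{-6})^T-1\big)\le\frac1{16}.
\end{equation}

\paragraph{Conclusion}
Let $W=4sh$ and $U=2(s^2-Q)$. Since $f^2=1$, inequality~\eqref{eq:pointwise}
gives
\[
   fW=2\big(s^2+h^2-(fs-h)^2\big)\ge U\qquad\text{on }\R^n .
\]
By~\eqref{eq:s-large} and~\eqref{eq:Q-small},
$\E_\gamma U\ge2(\frac9{16}-\frac1{16})=1$. The polynomials $s$, $h$ and
$q_\omega h_\omega$ have degree at most $D/2$, so $W$ and $U$ have degree at
most $D$. Finally, hypercontractivity gives
\[
   \norm W\le4\norm s_4\norm h_4\le4\cdot3^{D/2},\qquad
   \norm U\le2\cdot3^{D/2}\big(\norm s^2+\E_\gamma Q\big)\le4\cdot3^{D/2}.
\]
Both bounds are at most $2^D$ because $D\ge10$.
\end{proof}

\section{Refutation and Weak Learning}\label{sec:algorithms}

We now prove Theorem~\ref{thm:alg-intro} in a form that tolerates a small amount
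of label noise. Its first part is a refutation algorithm in the sense
of~\cite{Vad17}, for Gaussian points. Its second part is a weak form of testable
learning~\cite{RV23}.

\begin{theorem}\label{thm:algorithms}
Let $n,T\ge1$, let $D$ be as in Theorem~\ref{thm:certificate}, and put
$M=\binom{n+2D}{n}$ and $\eta=2^{-5D}$. There are two algorithms, each using
$(2^DM)^{O(1)}$ samples and time, with the following guarantees.
\begin{enumerate}
\item The first answers ``random'' with probability at least $0.99$ on samples
from $\gamma\times\Be$. It never answers ``random'' on a data set of which some
$f\in\cF_T$ misclassifies at most an $\eta$ fraction.
\item The second receives samples from any $\cD$ such that $\err_\cD(f)\le\eta$
for some $f\in\cF_T$. With probability at least $0.99$, it either correctly
reports that the marginal of $\cD$ does not match $4D$ moments, or outputs a
hypothesis with error at most $\frac12-2^{-2D-9}M^{-1/2}$.
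\end{enumerate}
Both algorithms can instead use $(2^DM)^{O(1)}$ statistical queries of accuracy
$(2^DM)^{-O(1)}$. The first then distinguishes $\gamma\times\Be$ from every
$\cD$ as in part~2.
\end{theorem}

To deduce Theorem~\ref{thm:alg-intro}, take $T=kd$. Each monomial of degree at
most $2D$ is a product of $\lceil2D/d\rceil$ monomials of degree at most $d$, so
$M\le N^{\lceil2D/d\rceil}$. Also $N\ge2^{\min(n,d)}$, so $2^D\le N^{O(D/d)}$
when $d=O(n)$. Since $D/d=O(k\log^3(2kd))$, we get $2^DM\le\Gamma^{O(1)}$.

\begin{proof}[Proof of Theorem~\ref{thm:algorithms}]
Let $H(x)\in\R^M$ list the orthonormal Hermite polynomials of degree at most
$2D$. Put $\delta=2^{-D-3}$ and $L=4\sqrt M/\delta$, and let $\chi(x)$ be the
indicator of $\abs{H(x)}\le L$. For any distribution $\cD$ of labelled examples,
define
\[
   a=\E_\cD[\chi(x)H(x)]-\E_\gamma H,\qquad b=\E_\cD[\,y\,\chi(x)H(x)].
\]
These are defined even if $\cD$ has no finite moments. Expanding a polynomial
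$q$ of degree at most $2D$ in the Hermite basis gives
\begin{equation}\label{eq:transfer}
   \abs{\E_\cD[\chi q]-\E_\gamma q}\le\norm q\,\abs a,\qquad
   \abs{\E_\cD[y\chi q]}\le\norm q\,\abs b .
\end{equation}

\paragraph{Moment-matching marginals have small $a$}
Suppose that the marginal matches $4D$ moments. Then the entries of $H$ are
orthonormal under it, $\E_\cD\abs H^2=M$, and $a=-\E_\cD[(1-\chi)H]$. By the
inequalities of Bessel and Markov,
\begin{equation}\label{eq:a-small}
   \abs a\le\Pr[\chi=0]^{1/2}\le\sqrt M/L=\delta/4 .
\end{equation}

\paragraph{Small $a$ forces large $b$}
We claim that for every $\cD$ and every $f\in\cF_T$,
\begin{equation}\label{eq:gap}
   \err_\cD(f)\le\eta\ \text{ and }\ \abs a\le\delta
   \qquad\Longrightarrow\qquad\abs b\ge4\delta .
\end{equation}
Take $W$ and $U$ from Theorem~\ref{thm:certificate}. By~\eqref{eq:transfer},
$\E_\cD[\chi U]\ge1-2^D\delta=\frac78$. Hypercontractivity gives
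$\norm{W^2}\le3^D\norm W^2\le12^D$, so~\eqref{eq:transfer} also gives
$\E_\cD[\chi W^2]\le4^D+12^D\delta\le8^D$. Using Cauchy--Schwarz on the
misclassified examples, and then $fW\ge U$,
\[
   \E_\cD[y\chi W]\ge\E_\cD[\chi fW]-2\sqrt{\eta\,8^D}
   \ge\tfrac78-2^{1-D}\ge\tfrac12 .
\]
By~\eqref{eq:transfer} once more, $\abs b\ge2^{-D-1}=4\delta$.

\paragraph{Estimation}
Both algorithms compute estimates $\hat a$ and $\hat b$ within Euclidean
distance $\delta/4$ of $a$ and $b$. Since $\abs{\chi H}\le L$, empirical means
of $O(L^2/\delta^2)$ samples achieve this with probability $0.995$. So do $2M$
statistical queries of accuracy $\delta/(4L\sqrt M)$.

\paragraph{Refutation}
Answer ``random'' exactly when $\abs{\hat a}\le\delta/2$ and
$\abs{\hat b}\le\delta$. Under $\gamma\times\Be$ we have $b=0$
and~\eqref{eq:a-small}, so this is the answer whenever the estimates are
accurate. On a given data set, $\hat a$ and $\hat b$ are exactly the vectors $a$
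and $b$ of the empirical distribution. Applying~\eqref{eq:gap} to that
distribution proves the second claim of part~1. With statistical queries, the
answer ``random'' implies $\abs a\le\delta$ and $\abs b<4\delta$, and we
apply~\eqref{eq:gap} to $\cD$ itself.

\paragraph{Weak learning}
Assume that the estimates are accurate. If $\abs{\hat a}>\delta/2$, report that
the marginal does not match $4D$ moments. This is correct
by~\eqref{eq:a-small}. Otherwise $\abs a\le\delta$, so $\abs b\ge4\delta$
by~\eqref{eq:gap}. Define
\[
   \varphi(x)=\frac{\chi(x)\iprod{\hat b,H(x)}}{L\abs{\hat b}}\in[-1,1].
\]
Then $\E_\cD[y\varphi]\ge(\abs{\hat b}-\delta/4)/L\ge3\delta/L$.

It remains to round $\varphi$. Let $\ell=\lceil L/\delta\rceil$. For
$j=1,\dots,\ell$, let $c_j(x)=1$ if $\varphi(x)\ge-1+(2j-1)/\ell$, and
$c_j(x)=-1$ otherwise. The average of the $c_j$ is within $1/\ell$ of $\varphi$
everywhere, so some $j$ has $\E_\cD[yc_j]\ge2\delta/L$. Estimate all $\ell$ of
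these correlations to within $\delta/(2L)$, using statistical queries or, with
probability $0.995$, polynomially many fresh samples. Output the $c_j$ with the
largest estimate. Its correlation with $y$ is at least $\delta/L$, so its error
is at most
\[
   \frac12-\frac{\delta}{2L}=\frac12-2^{-2D-9}M^{-1/2}.\qedhere
\]
\end{proof}

\begin{remark}
For noiseless refutation, the null marginal only needs to contain a Gaussian
component. Suppose that its density is at least $w$ times that of some
non-degenerate Gaussian, and that we can evaluate the ratio of the two. Rejection
sampling keeps a $w$ fraction of the null examples on average, and an affine
change of variables makes them standard Gaussian. A data set labelled by a
function in $\cF_T$ remains so after both steps. So refutation costs an extra
factor $O(1/w)$. This covers known mixtures of polynomially many such Gaussians.
\end{remark}

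For the exact Gaussian marginal, the logarithmic factors can be removed. The
proof is in Appendix~\ref{app:gaussian}.

\begin{proposition}\label{prop:gaussian}
For every $f\in\cF_T$, the projection of $f$ onto the polynomials of degree at
most $3T$ has norm at least $\frac12\,3^{-3T/2}$. Consequently, if the marginal
is $\gamma$ and the labels are noiseless, part~2 of
Theorem~\ref{thm:algorithms} holds with $D=3T$.
\end{proposition}

\begin{thebibliography}{DKMRT26}

\bibitem[APS26]{APS26} J.~Alman, S.~Patel and R.~A.~Servedio.
Learning functions of halfspaces. arXiv:2603.08700, 2026.

\bibitem[BLPR19]{BLPR19} S.~Bubeck, Y.~T.~Lee, E.~Price and I.~Razenshteyn.
Adversarial examples from computational constraints. \emph{ICML}, 2019.

\bibitem[BRST21]{BRST21} J.~Bruna, O.~Regev, M.~J.~Song and Y.~Tang.
Continuous LWE. \emph{STOC}, 2021.

\bibitem[CGT82]{CGT82} J.~Cheeger, M.~Gromov and M.~Taylor.
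Finite propagation speed, kernel estimates for functions of the Laplace
operator, and the geometry of complete Riemannian manifolds.
\emph{J. Differential Geom.} 17, 1982.

\bibitem[CW01]{CW01} A.~Carbery and J.~Wright.
Distributional and $L^q$ norm inequalities for polynomials over convex bodies in
$\R^n$. \emph{Math. Res. Lett.} 8, 2001.

\bibitem[Dav92]{Dav92} E.~B.~Davies.
Heat kernel bounds, conservation of probability and the Feller property.
\emph{J. Anal. Math.} 58, 1992.

\bibitem[DKMRT26]{DKMRT26} I.~Diakonikolas, D.~M.~Kane, M.~Ma, L.~Ren and
T.~Tran. Beyond multi-index models: learning intersections of degree-2 PTFs.
arXiv:2611.05114, 2026.

\bibitem[DKPZ21]{DKPZ21} I.~Diakonikolas, D.~M.~Kane, T.~Pittas and N.~Zarifis.
The optimality of polynomial regression for agnostic learning under Gaussian
marginals in the SQ model. \emph{COLT}, 2021.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M.~Kane and A.~Stewart.
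Statistical query lower bounds for robust estimation of high-dimensional
Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem[DMRT25]{DMRT25} I.~Diakonikolas, M.~Ma, L.~Ren and C.~Tzamos.
Learning intersections of two margin halfspaces under factorizable
distributions. arXiv:2511.09832, 2025.

\bibitem[DS16]{DS16} A.~Daniely and S.~Shalev-Shwartz.
Complexity theoretic limitations on learning DNF's. \emph{COLT}, 2016.

\bibitem[DV21]{DV21} A.~Daniely and G.~Vardi.
From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021.

\bibitem[GKK23]{GKK23} A.~Gollakota, A.~R.~Klivans and P.~K.~Kothari.
A moment-matching approach to testable learning and a new characterization of
Rademacher complexity. \emph{STOC}, 2023.

\bibitem[GKP23]{GKP23} A.~Glazyrin, R.~Karasev and A.~Polyanskii.
Covering by planks and avoiding zeros of polynomial mappings.
\emph{Int. Math. Res. Not.}, 2023.

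\bibitem[Ing34]{Ing34} A.~E.~Ingham.
A note on Fourier transforms. \emph{J. London Math. Soc.} 9, 1934.

\bibitem[Kan11a]{Kan11a} D.~M.~Kane.
$k$-independent Gaussians fool polynomial threshold functions. \emph{CCC}, 2011.

\bibitem[Kan11b]{Kan11b} D.~M.~Kane.
A small PRG for polynomial threshold functions of Gaussians. \emph{FOCS}, 2011.

\bibitem[KM22]{KM22} Z.~Kelley and R.~Meka.
Random restrictions and PRGs for PTFs in Gaussian space. \emph{CCC}, 2022.

\bibitem[KS07]{KS07} A.~R.~Klivans and A.~A.~Sherstov.
Unconditional lower bounds for learning intersections of halfspaces.
\emph{Machine Learning} 69, 2007.

\bibitem[KS09]{KS09} A.~R.~Klivans and A.~A.~Sherstov.
Cryptographic hardness for learning intersections of halfspaces.
\emph{J. Comput. Syst. Sci.} 75, 2009.

\bibitem[KSV26]{KSV26} A.~R.~Klivans, K.~Stavropoulos and A.~Vasilyan.
Sandwiching polynomials for geometric concepts with low intrinsic dimension.
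arXiv:2602.24178, 2026.

\bibitem[NOI27]{NOI27}
Near-optimal independence for fooling Gaussian PTFs. Preprint, arXiv:2612.47788.

\bibitem[O'D14]{OD14} R.~O'Donnell.
\emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Ort21]{Ort21} O.~Ortega-Moreno.
An optimal plank theorem. \emph{Proc. Amer. Math. Soc.} 149, 2021.

\bibitem[RV23]{RV23} R.~Rubinfeld and A.~Vasilyan.
Testing distributional assumptions of learning algorithms. \emph{STOC}, 2023.

\bibitem[She10]{She10} A.~A.~Sherstov.
Optimal bounds for sign-representing the intersection of two halfspaces by
polynomials. \emph{STOC}, 2010.

\bibitem[STW24]{STW24} L.~Slot, S.~Tiegel and M.~Wiedmer.
Testably learning polynomial threshold functions. arXiv:2406.06106, 2024.

\bibitem[Tie24]{Tie24} S.~Tiegel.
Improved hardness results for learning intersections of halfspaces.
\emph{COLT}, 2024; \emph{TheoretiCS}, 2026. arXiv:2402.15995.

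\bibitem[Vad17]{Vad17} S.~Vadhan.
On learning vs.\ refutation. \emph{COLT}, 2017.

\bibitem[Xie26]{Xie26} X.~Xie.
Slicing the hypercube requires $n^{1-o(1)}$ hyperplanes. arXiv:2612.14138, 2026.

\end{thebibliography}

\appendix

\section{Missing Lemmas}

\subsection{Missing Lemmas for the Limits of Moment Matching}
\label{app:locality}

For $t\in\R$ and $F=\sum_jF_j\in L^2(\gamma)$, let
$S_tF=\sum_j\cos(t\sqrt j)\,F_j$. This is the solution operator of the wave
equation for $\nabla^*\nabla$, and $\norm{S_tF}\le\norm F$. Its finite
propagation speed is classical. We include a proof by exponential weights, in
the manner of Davies and Gaffney (see~\cite{Dav92}).

\begin{lemma}\label{lem:wave}
If $F$ vanishes outside a measurable set $E$, then $S_tF=0$ almost everywhere on
$\{\dist(\cdot,E)>\abs t\}$.
\end{lemma}

\begin{proof}
Let $\psi$ be bounded and $1$-Lipschitz, let $\beta>0$, and put
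$w=e^{2\beta\psi}$, so that $\abs{\nabla w}\le2\beta w$ almost everywhere. We
first show that every $F\in L^2(\gamma)$ satisfies
\begin{equation}\label{eq:energy}
   \norm{e^{\beta\psi}S_tF}\le e^{\beta\abs t}\norm{e^{\beta\psi}F}.
\end{equation}
As $w$ is bounded, it suffices by density to treat polynomials $F$. Put
\[
   u=S_tF,\qquad V=\sum_{j\ge1}\frac{\sin(t\sqrt j)}{\sqrt j}\,\nabla F_j .
\]
These are finite sums, with $\partial_tV=\nabla u$ and $\partial_tu=-\nabla^*V$.
Let $\mathcal E(t)=\E_\gamma[w(u^2+\abs V^2)]$. Integration by parts gives
\[
   \mathcal E'(t)=2\E_\gamma\big[-\iprod{\nabla(wu),V}+w\iprod{\nabla u,V}\big]
   =-2\E_\gamma\big[u\iprod{\nabla w,V}\big].
\]
Hence $\abs{\mathcal E'}\le2\beta\,\E_\gamma[2w\abs u\abs V]\le2\beta\mathcal E$.
Since $\mathcal E(0)=\norm{e^{\beta\psi}F}^2$, this proves~\eqref{eq:energy}.

Now let $F$ vanish outside $E$. Fix $\rho>\abs t$ and take
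$\psi=\min\{\dist(\cdot,E),\rho\}$. Then~\eqref{eq:energy} gives
\[
   \norm{\Ind_{\{\dist(\cdot,E)\ge\rho\}}S_tF}
   \le e^{-\beta(\rho-\abs t)}\norm F .
\]
Let $\beta\to\infty$, and then let $\rho$ decrease to $\abs t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:locality}]
Write $\sinc u=\sin(u)/u$. Define a probability density on $\R$ by
\[
   \kappa(t)=\frac1Z\,\sinc^4(\Lambda t)\prod_{i=1}^K\sinc^2\Big(\frac{e\mu t}i\Big),
\]
where $Z$ is the normalizing constant. We have $\sinc u\ge1-u^2/6$ and
$e\mu\le\Lambda$. So for $\abs t\le1/(2\Lambda)$,
\[
   Z\kappa(t)\ge1-\frac16\Big(1+\frac12\sum_{i\ge1}i^{-2}\Big)\ge\frac23,
\]
and therefore $Z\ge2/(3\Lambda)$. Define
\[
   JF=\int\kappa(t)\,S_tF\,dt=\sum_{j\ge0}\hat\kappa(\sqrt j)\,F_j,
   \qquad\text{where}\quad\hat\kappa(\xi)=\int\kappa(t)\cos(t\xi)\,dt .
\]

\emph{Property 1.} The function $\sinc(ct)$ is the Fourier transform of the
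uniform distribution on $[-c,c]$. By Fourier inversion, $\hat\kappa$ is
proportional to the density of a sum of independent variables of this kind. That
sum has absolute value at most $4\Lambda+2e\mu(1+\ln K)\le6\Lambda$. So
$\hat\kappa(\sqrt j)=0$ for $j>36\Lambda^2$. Also $\abs{\hat\kappa}\le1$, which
gives $\norm{JF}\le\norm F$.

\emph{Property 2.} Since $\int u^2\sinc^4u\,du=\pi/2$,
\[
   0\le1-\hat\kappa(\xi)\le\frac{\xi^2}2\int t^2\kappa(t)\,dt
   \le\frac{\xi^2}2\cdot\frac{3\Lambda}2\cdot\frac\pi{2\Lambda^3}
   \le\frac{2\xi^2}{\Lambda^2}.
\]
Apply this with $\xi=\sqrt j$ to each Hermite component of $F$.

\emph{Property 3.} If $\abs t>j/\mu$ and $i\le j$, then
$\abs{\sinc(e\mu t/i)}\le i/(ej)\le1/e$. Since $\int\sinc^4u\,du=2\pi/3$,
\[
   \int_{\abs t>j/\mu}\kappa(t)\,dt
   \le e^{-2j}\cdot\frac{3\Lambda}2\cdot\frac{2\pi}{3\Lambda}\le4e^{-2j}.
\]
By Lemma~\ref{lem:wave}, only these times $t$ contribute to $JF$ on
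$\{\dist(\cdot,E)>j/\mu\}$. The claim follows from $\norm{S_tF}\le\norm F$.
\end{proof}

\subsection{Missing Lemmas for Weak Learning}\label{app:gaussian}

\begin{proof}[Proof of Proposition~\ref{prop:gaussian}]
Let $P$ be the product of the non-constant polynomials defining $f$, scaled so
that $\norm P=1$. The function $f$ is constant on each component of
$\{P\ne0\}$. So $fP$ is locally Lipschitz, with gradient $f\nabla P$ outside the
null set $\{P=0\}$. Hence
\[
   \sum_jj\norm{(fP)_j}^2=\E_\gamma\abs{\nabla P}^2\le T .
\]
Let $h$ be the projection of $fP$ onto the polynomials of degree at most $2T$.
The last display gives $\norm{fP-h}^2\le\frac12$, so
$\E_\gamma[f\,Ph]=\norm h^2\ge\frac12$. The polynomial $Ph$ has degree at most
$3T$, and $\norm{Ph}\le\norm P_4\norm h_4\le3^{3T/2}$. This proves the first
claim.

For the second claim, run the learner from the proof of
Theorem~\ref{thm:algorithms} with $D=3T$. Its analysis used
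Theorem~\ref{thm:certificate} only to show that $\abs b\ge4\delta$. By Bessel's
inequality, as in~\eqref{eq:a-small}, the vector $b$ is within $\delta/4$ of
$\E_\gamma[fH]$. Since $\delta=8^{-T-1}$, we get
$\abs b\ge\frac12\,3^{-3T/2}-\delta/4\ge4\delta$.
\end{proof}

\end{document}
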